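\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\CVaR}{\mathrm{CVaR}}

\title{Playing Arbitrary Games with Quantile Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional Value-at-risk (CVaR) is an average of tail quantiles, and \citet{luo2026} accelerate its policy gradient by adding a quantile policy gradient averaged over tail levels. We ask what this averaged update optimizes, and find that in general it has no objective. For every finite game there is a single-agent decision process in which the mean update, with an exact critic, equals gradient play in that game up to a positive constant. The CVaR of the same process can be prescribed independently of the game. With finitely many levels and smooth quantiles, a bimatrix game with a completely mixed equilibrium needs exactly $r+1$ levels, where $r$ is the rank of its departure from a potential game. As a result, boosting with a fixed weight can fail to converge almost surely on a problem that the plain CVaR gradient solves, and its rest points are PPAD-hard to find. We also determine which local reweightings of the levels restore a gradient.
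\end{abstract}

\section{Introduction}

Risk-averse reinforcement learning (RL) replaces the expected return by a criterion that is sensitive to bad outcomes. A standard choice is the static Conditional Value-at-risk (CVaR), the mean of the worst $\alpha$ fraction of returns. Its policy gradient, CVaR-PG \citep{tamar2015}, learns only from the worst trajectories and can be slow for that reason \citep{greenberg2022}.

\citet{luo2026} speed it up with a second update, built on the dynamic program of \citet{hau2025} for the Value-at-risk (VaR). They draw a risk level from $[0,\alpha]$ at the start of each episode, track it with a quantile critic, and use the derivative of the quantile loss as an advantage. The resulting update, VaR-PG, is justified by the fact that CVaR is the average of VaR over $[0,\alpha]$. This fact concerns objectives. It does not say whether the averaged update ascends CVaR, or any other function.

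This work answers that question. At a single level, the mean update is the gradient of VaR multiplied by the density of the return at that quantile. The factor is harmless for one level. However, it depends on both the level and the policy, so the average is a sum of gradients with moving weights. In economics, the theorems of \citet{sonnenschein1973}, \citet{mantel1974} and \citet{debreu1974} show that aggregating optimizers can destroy almost all structure. Here the weights and the quantiles all come from the law of a single sum of rewards, so one might expect more structure to survive. We show that the average can nevertheless reproduce any finite game, with the states of one Markov decision process (MDP) as the players.

We first compute the mean of VaR-PG exactly. We then realize an arbitrary game and an arbitrary multilinear CVaR in the same MDP. Its transitions are deterministic, all policies have the same mean and variance of return, and the game is stored in one nearly uniform noise term. Next we find the exact number of risk levels that a bimatrix game requires, and characterize the reweightings that remove the effect. Finally, we derive almost sure non-convergence, computational hardness and arbitrary polynomial dynamics for the boosted update.

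\section{Background}

\subsection{Quantiles and Tail Risk}
For a bounded random variable $\tilde g$, write $F(z):=\Prb[\tilde g<z]$ and $\VaR_\beta[\tilde g]:=\sup\{z\mid F(z)\le\beta\}$. Thus $\VaR_1=+\infty$, and we set $F(+\infty)=1$. Since $F$ is left-continuous,
\begin{equation}\label{eq:inv}
\VaR_\beta[\tilde g]\ge z\iff F(z)\le\beta .
\end{equation}
For $\alpha\in(0,1]$,
\begin{equation}\label{eq:cvar}
\CVaR_\alpha[\tilde g]:=\frac1\alpha\int_0^\alpha\VaR_\beta[\tilde g]\,d\beta=\max_{q\in\mathbb R}\Big\{q-\frac1\alpha\int_{-\infty}^qF(z)\,dz\Big\},
\end{equation}
and any $\alpha$-quantile attains the maximum \citep{rockafellar2000}.

\subsection{Quantile Gradients in RL}\label{sec:alg}
We consider MDPs with finitely many states and actions, bounded random rewards, horizon $T$, discount $\gamma\in(0,1]$ and a fixed initial state. Time is part of the state, and $\tilde g_t$ is the return from time $t$. A Markovian policy is a point $x$ in a product of simplices $\X$, and $\nabla$ is the gradient along $\X$. We write $F_x$, $q_\beta(x)$ and $\CVaR_\alpha(x)$ for the distribution function, the $\beta$-VaR and the CVaR of $\tilde g_0$ under $x$. For fixed $z$, $F_x(z)$ is a polynomial in $x$. A parameterization is a differentiable map $\theta\mapsto x_\theta$ into the relative interior of $\X$, with scores $S_t:=\nabla_\theta\log x_\theta(a_t|s_t)$.

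We give the algorithm of \citet{luo2026} an exact critic: $v(s,\beta)$ is the $\beta$-VaR of the return from $s$ under the current policy. The initial level $\alpha_0$ is drawn from a law $\mu$, and later levels are
\begin{equation}\label{eq:track}
\alpha_{t+1}=\min\big\{\beta\mid v(s_{t+1},\beta)\ge(v(s_t,\alpha_t)-r_t)/\gamma\big\}.
\end{equation}
With the unsmoothed quantile loss and an independent $\tilde u\sim U[0,1]$, the $\iota$-step advantage is
\[
\bar A_t^{(\iota)}=\alpha_t-\Prb_{\tilde u}\big[r_t+\dots+\gamma^{\iota-1}r_{t+\iota-1}+\gamma^\iota v(s_{t+\iota},\tilde u)<v(s_t,\alpha_t)\big].
\]
Let $\bar A_t$ be any fixed convex combination of these over $1\le\iota\le T-t$. The two estimators are
\[
\hat d_{\VaR}:=\sum_t\bar A_tS_t,\qquad
\hat d_{\CVaR}:=-\frac1\alpha\big(q_\alpha(x_\theta)-\tilde g_0\big)^+\sum_tS_t\quad(\alpha<1).
\]
The \emph{boosted update} is the batch average of $(1-\omega)\hat d_{\CVaR}+\omega\hat d_{\VaR}$. The nominal level law is $\mu=U[0,\alpha]$. The implementation projects it onto a grid, which gives a finitely supported $\mu$. We treat both.

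\paragraph{Updates without an objective.}
\citet{nota2020} showed that the policy gradient with a dropped discount factor need not be a gradient, and can lead to a pessimal policy. Closer to our setting are updates that use ranks in place of rewards \citep{ollivier2017}. Ascending the win rate against the current policy is self-play in a symmetric zero-sum game \citep{swamy2024}. \citet{yu2026} showed that such an update can prefer an action of lower mean, and noted that its per-step version need not be a gradient. \citet{gao2026} found a zero-sum game and a rotational term in group-relative updates, when the reward of a sample depends on the other samples. These works identify a bias or a particular game behind an update. We prove a converse, in which all general-sum games occur although rewards are ordinary scalars. For learning \emph{in} games, \citet{andrade2021} showed that replicator dynamics can approximate essentially arbitrary dynamical systems.

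\subsection{Gradient Play in Games}
Let $\A_1,\dots,\A_n$ be finite sets and $\X=\prod_i\Delta(\A_i)$. For a profile $a=(a_1,\dots,a_n)$ put $x(a):=\prod_ix_i(a_i)$. A function $J(x)=\sum_aJ(a)x(a)$ is called \emph{multilinear}. A \emph{game} is a tuple $U=(U_1,\dots,U_n)$ of multilinear functions, and its \emph{gradient play} field is
\[
\xi_U:=\sum_{i=1}^n\nabla_iU_i ,
\]
where $\nabla_i$ keeps the block of $\nabla$ that belongs to $x_i$ and sets the others to zero. The sum of the players' gains from best responding at $x$ is $\max_{x'\in\X}\langle\xi_U(x),x'-x\rangle$. In particular, $\xi_U$ vanishes at a completely mixed Nash equilibrium.

\section{Playing Games with Averaged VaR-PG}

\subsection{The Mean Update}
The tracking rule keeps one event fixed through the episode, namely that the return falls below its initial quantile. This gives a closed form for the mean.

\begin{proposition}\label{prop:mean}
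We have $\E[\hat d_{\VaR}]=(\partial x_\theta/\partial\theta)^\top G_\mu(x_\theta)$, where
\begin{equation}\label{eq:G}
G_\mu(x):=-\int\nabla F_x(z)\big|_{z=q_\beta(x)}\,\mu(d\beta).
\end{equation}
\end{proposition}

\begin{proof}
Fix $\alpha_0=\beta$. Let $\mathcal H_t$ be the history up to $s_t$, and let $E_t:=\{\tilde g_t<v(s_t,\alpha_t)\}$. With $z:=(v(s_t,\alpha_t)-r_t)/\gamma$ we have $E_t=\{\tilde g_{t+1}<z\}$. By Eq.~\ref{eq:inv} and \ref{eq:track},
\[
\alpha_{t+1}=\Prb[E_t|\mathcal H_{t+1}],\qquad v(s_{t+1},\alpha_{t+1})\ge z,\qquad \Prb[E_{t+1}|\mathcal H_{t+1}]\le\alpha_{t+1}.
\]
The second relation gives $E_t\subseteq E_{t+1}$, and the other two show that the difference is null. Hence $E_t=E_0$ almost surely. Since $v(s,\tilde u)$ has the law of the return from $s$,
\[
\bar A_t^{(\iota)}=\alpha_t-\Prb[E_0|\mathcal H_{t+\iota}].
\]
The score $S_t$ is determined by $\mathcal H_{t+1}$ and has mean zero given $\mathcal H_t$. So $\E[\bar A_tS_t]=-\E[\I_{E_0}S_t]$. By the likelihood ratio identity, the sum over $t$ is $-\nabla_\theta F_{x_\theta}(z)$ at $z=q_\beta(x_\theta)$. It remains to average over $\beta$.
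\end{proof}

We use Eq.~\ref{eq:G} to define $G_\mu$ on all of $\X$. If $F_x(z)$ is continuously differentiable with positive density $f_x$, differentiating $F_x(q_\beta(x))=\beta$ gives
\begin{equation}\label{eq:density}
G_\mu(x)=\int f_x(q_\beta(x))\,\nabla q_\beta(x)\,\mu(d\beta).
\end{equation}
For one level this is an ascent direction for VaR, as in \citet{jiang2022}. For $\mu=U[0,\alpha]$ it would be the CVaR gradient if the density factor were absent.

\subsection{Realizing an Arbitrary Game}
A \emph{chain} is an MDP with $\gamma=1$ that visits states $1,\dots,n+1$ in order, whatever the actions. State $i\le n$ has action set $\A_i$. State $n+1$ has a single action, and we call its reward the \emph{noise}. A chain is \emph{$\epsilon$-flat} if two conditions hold. 1) The rewards at states $1,\dots,n$ are finitely supported in $[-\epsilon,\epsilon]$, with mean zero and a common variance. 2) The noise has a piecewise constant density on $[0,1]$ with values in $[1-\epsilon,1+\epsilon]$. A discount $\gamma<1$ can be accommodated by dividing the reward at time $t$ by $\gamma^t$.

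\begin{theorem}\label{thm:uniform}
Let $\alpha\in(0,1]$, $\mu=U[0,\alpha]$ and $\epsilon\in(0,1)$. Let $U$ be any game and $J$ any multilinear function, with $J=0$ if $\alpha=1$. There are an $\epsilon$-flat chain and constants $c>0$ and $C$ such that, for all $x\in\X$,
\begin{equation}\label{eq:main}
G_\mu(x)=c\,\xi_U(x),\qquad \CVaR_\alpha(x)=C+c\,J(x).
\end{equation}
Moreover, no history-dependent policy has CVaR above $C+c\max_aJ(a)$.
\end{theorem}

The proof is in Appendices~\ref{app:chain} and \ref{app:uniform}. Before rescaling, each action pays its own integer label with probability one half. The labels are chosen so that the total $\tilde y$ of the first $n$ rewards reveals which labels were paid. The field $G_\mu$ compares the return with an independent copy of itself, so it is quadratic in the noise distribution. Two small bumps in that distribution, at a distance $m+\frac13$, interact only when the two totals differ by $\pm m$. A suitable combination of such pairs gives each state its own payoff. Further bumps at the $\alpha$-quantile set the CVaR.

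\textbf{Remark}. The first $n$ rewards depend on the game only through a common scale. The last sentence of the theorem shows that a deterministic Markovian policy is CVaR-optimal, so the effect does not come from an optimum that needs memory. For $\alpha=1$, $G_\mu$ is the gradient of the probability of beating an independent return of the current policy. Hence self-play on this zero-sum criterion also contains every general-sum game, once policies are Markovian.

\subsection{Counting the Risk Levels}
For two players, identify $U_1$ and $U_2$ with their $\A_1\times\A_2$ payoff matrices. Let $\Pi_i$ be the orthogonal projection of $\mathbb R^{\A_i}$ onto the vectors with sum zero, and define
\[
r(U):=\operatorname{rank}\big(\Pi_1(U_1-U_2)\Pi_2\big).
\]
The games with $r(U)=0$ are the exact potential games of \citet{monderer1996}. For finitely supported $\mu$, call an MDP \emph{regular at} $x^*$ if, for each atom $\beta$, the map $(x,z)\mapsto F_x(z)$ is $C^2$ with $\partial_zF>0$ near $(x^*,q_\beta(x^*))$.

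\begin{theorem}\label{thm:finite}
Let $\alpha,\epsilon\in(0,1)$, and let $\mu$ consist of $k$ atoms in $(0,1)\setminus\{\alpha\}$.
\begin{enumerate}
\item[(i)] Suppose that $k\ge1+\sum_{i<n}(|\A_i|-1)$, or that $n=2$ and $k\ge1+r(U)$. Then, for every multilinear $J$, the conclusions of Theorem~\ref{thm:uniform} hold for this $\mu$, with a chain that is regular at every policy.
\item[(ii)] Let $n=2$ and let $x^*$ be a completely mixed Nash equilibrium of $U$. Suppose that some MDP with policy space $\X$ is regular at $x^*$ and has $G_\mu=c\,\xi_U$ near $x^*$, for a positive $C^1$ function $c$. Then $k\ge1+r(U)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. Part (ii) adapts the rank test that \citet{browning1998} use to count the decision makers in a household.

\textbf{Remark}. Two levels suffice for every $2\times2$ game. The experiments of \citet{luo2026} use the grid $0.05,0.15,\dots,0.95$. Projection to the nearest point leaves one initial level when $\alpha=0.1$ and two when $\alpha=0.2$. Their two settings therefore lie on opposite sides of this threshold.

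\subsection{Restoring a Gradient}
Eq.~\ref{eq:density} suggests weighting each episode by the slope $q'_\beta=\partial_\beta v(s_0,\beta)=1/f_x(q_\beta)$ of the critic. More generally, let $\mu=U[0,\alpha]$ with $\alpha<1$, and multiply $\hat d_{\VaR}$ by $w(\beta,q_\beta,q'_\beta)$ at $\beta=\alpha_0$. Here $w$ is a $C^1$ function on $[0,\alpha]\times\mathbb R\times(0,\infty)$. By Proposition~\ref{prop:mean} for point masses, the mean field becomes
\[
G^w(x)=-\frac1\alpha\int_0^\alpha w(\beta,q_\beta,q'_\beta)\,\nabla F_x(z)\big|_{z=q_\beta}\,d\beta .
\]
Let $\mathcal M$ be the class of MDPs whose return lies in an interval $[z_-,z_+]$ and, under each interior policy, has a density on it that is bounded above and away from zero.

\begin{proposition}\label{prop:repair}
$G^w$ is a gradient field on the interior of $\X$ for every MDP in $\mathcal M$ if and only if $w(\beta,z,p)=p\,\varphi(\beta,z)$ for some $\varphi$. In that case it is the gradient of
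\[
\frac1\alpha\int_0^\alpha\int_0^{q_\beta(x)}\varphi(\beta,z)\,dz\,d\beta .
\]
In particular, $w=p$ gives $\nabla\CVaR_\alpha$, and no nonzero weight that ignores the slope gives a gradient in all of $\mathcal M$.
\end{proposition}

\textbf{Remark}. When $\varphi$ depends only on $\beta$, the resulting formula is the known gradient of a distortion risk measure \citep{vijayan2021,jiang2025}. The addition here is the converse, proved in Appendix~\ref{app:repair}. The case $w=p$ can be implemented without differentiating the critic. One draws a threshold $z$ uniformly from $[z_-,q_\alpha]$, starts at the level $\min\{\beta\mid v(s_0,\beta)\ge z\}$, and multiplies the update by $(q_\alpha-z_-)/\alpha$.

\section{Consequences}
Fix $\alpha\in(0,1)$ and $\omega\in(0,1]$. The mean field of the boosted update is
\[
B(x):=-\frac{1-\omega}{\alpha}\int_{-\infty}^{q_\alpha(x)}\nabla F_x(z)\,dz+\omega\,G_\mu(x).
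\]
In our chains $q_\alpha$ is constant (Lemma~\ref{lem:cvar}), so the first term is $(1-\omega)\nabla\CVaR_\alpha$ by Eq.~\ref{eq:cvar}. Given a game $W$ and a multilinear $J$, apply the theorems to $U_i=(W_i-(1-\omega)J)/\omega$. This gives
\begin{equation}\label{eq:boost}
B=c\,\xi_W,\qquad\CVaR_\alpha=C+cJ .
\end{equation}
For two players, $r(U)=r(W)$. Thus mixing with CVaR-PG removes none of the freedom, however small $\omega$ is. For example, $W_i=-J$ makes the mean boosted update exact gradient \emph{descent} on CVaR.

\subsection{Matching Pennies}
Consider two binary decisions, where state $i$ takes its first action with probability $p_i=1/(1+e^{-\theta_i})$. Let $\theta^{j+1}=\theta^j+\eta_j\hat d^j$, where $\hat d^j$ is computed from a fresh batch of fixed size. The step sizes are deterministic and positive, with $\sum\eta_j=\infty$ and $\sum\eta_j^2<\infty$.

\begin{proposition}\label{prop:diverge}
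Let $\omega\in(0,1)$. Let $\mu$ be $U[0,\alpha]$, or a law as in Theorem~\ref{thm:finite} with $k\ge2$. There is a chain with $\CVaR_\alpha=C+c(p_1+p_2)$, $c>0$, on which the following holds for every initialization, batch size and such step sizes. Under CVaR-PG, $(p_1,p_2)$ converges almost surely to the optimum $(1,1)$. Under the boosted update, $(p_1,p_2)$ almost surely has no limit.
\end{proposition}

The proof, in Appendix~\ref{app:diverge}, takes $W$ to be matching pennies.

\subsection{Bimatrix Games}
Call $x$ a \emph{$\nu$-rest point} if $\langle B(x),x'-x\rangle\le\nu$ for all $x'\in\X$. This is the usual first-order stopping rule for a projected update.

\begin{proposition}\label{prop:ppad}
Fix rational $\alpha$ and $\omega$, and let $\mu=U[0,\alpha]$. Finding a $\nu$-rest point of a chain with two decisions is PPAD-hard, even when all reward laws are listed explicitly and $1/\nu$ is polynomial in the input size.
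\end{proposition}

The proof is in Appendix~\ref{app:ppad}. The underlying optimization problem is easy. By Eq.~\ref{eq:cvar}, the CVaR of a chain is convex in each $x_i$, so a best Markovian policy is among the $|\A_1||\A_2|$ deterministic ones.

\subsection{Polynomial Systems}
Sharing parameters between states, as function approximation does, gives more than games.

\begin{proposition}\label{prop:poly}
Let $\mu=U[0,\alpha]$ and let $P$ be any polynomial vector field on $(0,1)^d$. There are a chain with binary decisions, an affine parameterization and a constant $c>0$ such that the mean boosted update is $cP(\theta)$.
\end{proposition}

\begin{proof}
Let $P$ have degree at most $D$. Use players $(j,e)$ with $1\le j\le d$ and $0\le e\le D$, who take their first action with probability $p_{j,e}$. Obtain $\hat P$ from $P$ by replacing each power $\theta_j^m$ with $p_{j,1}\cdots p_{j,m}$. Put $W_{j,0}=p_{j,0}\hat P_j$, set the other payoffs and $J$ to zero, and let $p_{j,e}=\theta_j$. By Eq.~\ref{eq:boost} and the chain rule, coordinate $j$ of the mean update is $c\sum_e\partial W_{j,e}/\partial p_{j,e}=cP_j(\theta)$.
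\end{proof}

In particular, the mean dynamics can be an affine copy of the Lorenz system, which has a strange attractor \citep{tucker2002}.

\section{Conclusion and Future Work}
Averaging VaR over the tail gives CVaR, but averaging VaR-PG over the tail can give gradient play in any finite game. For bimatrix games, each additional risk level allows exactly one more unit of rank. The cause is a density factor that varies across levels, and the slope of the quantile critic cancels it.

\textbf{Limitations and future work}. These are worst-case results. The constant $c$ is small and the noise is finely tuned, so nothing here contradicts the empirical gains of \citet{luo2026}. The results concern a fixed $\omega>0$, and say nothing about the phase after a schedule has set $\omega$ to zero. We also use exact quantiles in both estimators, do not normalize advantages, and discretize only the initial level. Learned critics, general level laws, and the practical effect of the slope weight remain to be studied.

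\section*{Impact Statement}
This work is theoretical. It may help users of risk-averse RL check that an update optimizes the risk measure they intend.

\newpage
\appendix
\section{Proofs}

\subsection{Construction of the Chain}\label{app:chain}
We work with integer rewards at the decision states and with noise on $[0,L]$. At the end we divide all rewards by $L$. This leaves $G_\mu$ unchanged and divides CVaR by $L$.

\textbf{Decision rewards.} Let $N=\sum_i|\A_i|$. Choose positive integer labels $\ell_{i,a}$, for $a\in\A_i$, such that no nontrivial integer combination of them vanishes if its coefficients have total absolute value at most $3n$. When labels are chosen one at a time, at most $3n(2N+1)^{3n}$ values are forbidden at each step. So a greedy choice gives $\ell_{\max}\le3n(2N+1)^{3n}+1$. Put
\[
b:=3n\ell_{\max}+1,\qquad K:=nb .
\]
A combination as above is smaller than $b$ in absolute value, so it is also nonzero modulo $b$.

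With $\tau=\ell_{i,a}/b<1/3$, let action $a$ at state $i$ pay
\[
\ell_{i,a}\ \text{ w.p. }\frac12,\qquad 0\ \text{ w.p. }\frac{\tau^2}2,\qquad \pm b\ \text{ w.p. }\frac{1\mp\tau-\tau^2}4 .
\]
This reward has mean $0$ and second moment $b^2/2$. Let $\tilde y$ be the sum of the $n$ decision rewards. It is an integer with $|\tilde y|\le K$. Under every policy, including history-dependent ones,
\begin{equation}\label{eq:moments}
\E[\tilde y]=0,\qquad\E[\tilde y^2]=nb^2/2 .
\end{equation}
Let $\tilde y'$ and $\tilde y$ be independent totals under policies $x'$ and $x$. For an odd function $\rho:\mathbb Z\to\mathbb R$ define
\[
\Gamma_\rho(x):=\nabla_{x'}\E[\rho(\tilde y'-\tilde y)]\big|_{x'=x}.
\]
This is linear in $\rho$ and depends only on $\rho(1),\dots,\rho(2K)$.

\begin{lemma}\label{lem:code}
(i) For every multilinear $\Phi$ there is $w_\Phi:\mathbb Z\to\mathbb R$, depending linearly on $\Phi$, with $\E_x[w_\Phi(\tilde y)]=\Phi(x)$. Under a history-dependent policy, $\E[w_\Phi(\tilde y)]\le\max_a\Phi(a)$.

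(ii) For every game $U$ there is an odd $\rho_U$ with $\Gamma_{\rho_U}=\xi_U$ and $\|\rho_U\|_\infty\le n2^{n+1}\max_{i,a}|U_i(a)|$.
\end{lemma}

\begin{proof}
All congruences are modulo $b$. Let $\tilde a$ be the profile played, and let $\tilde\zeta_i\in\{0,1\}$ indicate that state $i$ pays a label. Then $\tilde y\equiv\sum_i\tilde\zeta_i\ell_{i,\tilde a_i}$, and $\tilde\zeta_i$ is a fair coin given the past and $\tilde a_i$.

(i) By the choice of labels, $\tilde y\equiv\sum_i\ell_{i,a_i}$ holds exactly when $\tilde a=a$ and all $\tilde\zeta_i=1$. Let $w_\Phi$ equal $2^n\Phi(a)$ on this residue class, for each $a$, and zero elsewhere. Under any policy,
\[
\E[w_\Phi(\tilde y)]=\E[\Phi(\tilde a)\mid\tilde\zeta_1=\dots=\tilde\zeta_n=1].
\]
This is at most $\max_a\Phi(a)$. Under a Markovian policy the coins are independent of $\tilde a$, and it equals $\Phi(x)$.

(ii) For a profile $a$ and signs $\sigma\in\{\pm1\}^n$, put $m(a,\sigma)=\sum_i\sigma_i\ell_{i,a_i}$. These residues are distinct. The congruence $\tilde y'-\tilde y\equiv m(a,\sigma)$ involves at most $3n$ labels, so it must hold label by label. If $\sigma_i=1$, the primed episode must play $a_i$ and be paid its label, while the other episode is paid no label at state $i$. If $\sigma_i=-1$, the roles are exchanged. Hence
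\[
\Prb[\tilde y'-\tilde y\equiv m(a,\sigma)]=4^{-n}\prod_{i:\sigma_i=1}x'_i(a_i)\prod_{i:\sigma_i=-1}x_i(a_i).
\]
Its gradient in $x'$ at $x'=x$ is $4^{-n}\sum_{j:\sigma_j=1}\nabla_jx(a)$. Let $\rho_U$ equal $2^{n+1}\sum_i\sigma_iU_i(a)$ on the class of $m(a,\sigma)$, and zero elsewhere. This function is odd. Since $\sum_{\sigma:\sigma_j=1}\sigma_i=2^{n-1}\I\{i=j\}$,
\[
\Gamma_{\rho_U}=2^{n+1}4^{-n}2^{n-1}\sum_a\sum_iU_i(a)\nabla_ix(a)=\xi_U .\qedhere
\]
\end{proof}

\textbf{The noise.} A \emph{block} is a continuous, piecewise linear, compactly supported function with slopes in $[-\epsilon,\epsilon]$. Each block is given a \emph{window}, an interval that contains all points within distance $K$ of its support. Let $L>2K$, and let $h$ be a finite sum of blocks with disjoint windows inside $(K,L-K)$. The noise has distribution function $(z+h(z))/L$ on $[0,L]$. If $L\ge b/\epsilon$, the rescaled chain is $\epsilon$-flat.

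Write $h_x(z):=\E_x[h(z-\tilde y)]$. Since $\E[\tilde y]=0$,
\begin{equation}\label{eq:F}
L\,F_x(z)=\begin{cases}
\E_x[(z-\tilde y)^+]&\text{if }z\le K,\\
z+h_x(z)&\text{if }K\le z\le L-K,\\
L-\E_x[(L+\tilde y-z)^+]&\text{if }z\ge L-K.
\end{cases}
\end{equation}
Each block affects $h_x$ only inside its own window. The function $F_x$ is Lipschitz, and it is strictly increasing on $[K,L-K]$.

\textbf{The CVaR block.} Let $\chi(z):=\max(0,\frac13-|z-\frac13|)$. This tent is supported on $[0,\frac23]$ and has area $\frac19$. For $\alpha<1$, $q:=\alpha L$ and $\delta>0$, define
\[
h^0(z):=\sum_{j=-K}^Ke_j\,\chi(z-q+j+1),\qquad\text{where}\quad\frac19\sum_{j=y}^Ke_j=-\delta\,w_J(y)\quad(|y|\le K).
\]
These equations determine the $e_j$, and $|e_j|\le18\delta\|w_J\|_\infty$. So $h^0$ is a block whenever $18\delta\|w_J\|_\infty\le\epsilon$, a condition that does not involve $L$. Its window is $[q-2K-1,q+2K]$. After a shift by an integer $y$, tent $j$ lies to the left of $q$ if $j\ge y$ and to the right of $q$ otherwise. Therefore, for $|y|\le K$,
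\begin{equation}\label{eq:h0}
h^0(q-y)=0,\qquad\int_{-\infty}^qh^0(z-y)\,dz=-\delta\,w_J(y).
\end{equation}

\begin{lemma}\label{lem:cvar}
If $h^0$ is one of the blocks of $h$, then $q_\alpha(x)=q$ and $\CVaR_\alpha(x)=C_0+\frac{\delta}{\alpha L}J(x)$ for a constant $C_0$. No history-dependent policy has CVaR above $C_0+\frac\delta{\alpha L}\max_aJ(a)$.
\end{lemma}

\begin{proof}
Take any policy, and let $F$ be the distribution function of its return. The noise is independent of $\tilde y$, so Eq.~\ref{eq:F} applies. By Eq.~\ref{eq:h0}, $F(q)=\alpha$, and $q$ is the unique $\alpha$-quantile. Let $I_0$ be the total integral of the other blocks to the left of $q$. Then
\[
L\int_{-\infty}^qF(z)\,dz=\tfrac12\E[(q-\tilde y)^2]+I_0-\delta\,\E[w_J(\tilde y)].
\]
The first term does not depend on the policy, by Eq.~\ref{eq:moments}. Now apply Eq.~\ref{eq:cvar} and Lemma~\ref{lem:code}(i).
\end{proof}

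\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
If $\alpha<1$, include the block $h^0$ with an admissible $\delta$. If $\alpha=1$, omit it and put $\delta=1$. In that case CVaR is the mean, which is the same for all policies. Substituting $\beta=F_x(z)$ in Eq.~\ref{eq:G} gives
\begin{equation}\label{eq:split}
\alpha L^2G_\mu(x)=-L^2\int_{-\infty}^{q_\alpha(x)}\nabla F_x(z)\,F_x'(z)\,dz .
\end{equation}
The integrand vanishes on the part of $[K,L-K]$ outside the windows. We compute the other contributions. Throughout, $\tilde d:=\tilde y'-\tilde y$, and $\nabla_{x'}$ is evaluated at $x'=x$.

\textbf{First step: the ends.} By Eq.~\ref{eq:F}, the range $z\le K$ contributes
\[
-\nabla_{x'}\E\int_{\max(\tilde y,\tilde y')}^K(z-\tilde y')\,dz
=-\tfrac12\nabla_{x'}\E\big[(K-\tilde y')^2-\tfrac12(\tilde d^2-\tilde d|\tilde d|)\big].
\]
By Eq.~\ref{eq:moments}, $\E[(K-\tilde y')^2]$ and $\E[\tilde d^2]$ are constants. So the contribution is $\Gamma_{\rho_0}$, where $\rho_0(d):=-d|d|/4$. If $\alpha=1$, the range $z\ge L-K$ is also present and contributes
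\[
\nabla_{x'}\E\int_{L-K}^{L+\min(\tilde y,\tilde y')}(L+\tilde y'-z)\,dz
=\tfrac12\nabla_{x'}\E\big[(K+\tilde y')^2-\tfrac12(\tilde d^2+\tilde d|\tilde d|)\big]=\Gamma_{\rho_0}.
\]
The ends thus contribute $n_0\Gamma_{\rho_0}$, with $n_0=1$ if $\alpha<1$ and $n_0=2$ if $\alpha=1$.

\textbf{Second step: the CVaR block.} Its contribution is $-\int_{-\infty}^q\nabla h^0_x\,(1+(h^0_x)')\,dz$. The linear term equals $\delta\nabla J$ by Eq.~\ref{eq:h0}. On each cell $[q+j,q+j+1]$ with $j\in\mathbb Z$, the function $h_x^0$ is a policy-dependent multiple of one fixed tent. Since $\int\chi\chi'=0$, the quadratic term vanishes.

\textbf{Third step: pairs of tents.} For an integer $m\ge1$ and $|e|,|e'|\le\epsilon$, consider the block
\[
k(z)=e\,\chi(z-z_0)+e'\,\chi(z-z_0-m-\tfrac13),
\]
with its window to the left of $q_\alpha$. Put $k_x(z)=\E_x[k(z-\tilde y)]$. Since $\int k_x$ does not depend on $x$, the block contributes
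\[
-\int\nabla k_x\,k_x'\,dz=-\nabla_{x'}\E\int k(z-\tilde d)\,k'(z)\,dz .
\]
Let $D(t):=\int\chi(z-t)\chi'(z)\,dz$. Then $D(0)=0$, $D(\pm\frac13)=\mp\frac1{18}$, and $D(t)=0$ for $|t|\ge\frac23$. For an integer $d$,
\begin{align*}
\int k(z-d)k'(z)\,dz&=(e^2+e'^2)D(d)+ee'\big(D(d+m+\tfrac13)+D(d-m-\tfrac13)\big)\\
&=\frac{ee'}{18}\big(\I\{d=m\}-\I\{d=-m\}\big).
\end{align*}
So the block contributes $\Gamma_\rho$, where $\rho(\pm m)=\mp ee'/18$ and $\rho$ is zero elsewhere. Contributions from disjoint windows add. Hence, for any odd $\rho_1$, we obtain $\Gamma_{\rho_1}$ from
\begin{equation}\label{eq:count}
\sum_{m=1}^{2K}\big\lceil18|\rho_1(m)|/\epsilon^2\big\rceil
\end{equation}
blocks, each with a window of length at most $4K+1$.

\textbf{Fourth step: assembly.} Let $U-J$ be the game with payoffs $U_i-J$, so that $\xi_{U-J}=\xi_U-\nabla J$. Take $\rho_1=\delta\rho_{U-J}-n_0\rho_0$. The number of blocks in Eq.~\ref{eq:count} does not depend on $L$. Choose an integer $L\ge b/\epsilon$ so large that their windows fit disjointly in $(K,\alpha L-2K-1)$. If $\alpha<1$, also require the window of $h^0$ to lie in $(K,L-K)$. By Eq.~\ref{eq:split} and Lemma~\ref{lem:code}(ii),
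\[
\alpha L^2G_\mu=n_0\Gamma_{\rho_0}+\delta\nabla J+\Gamma_{\rho_1}=\delta\,\xi_U .
\]
Divide all rewards by $L$. With Lemma~\ref{lem:cvar}, this proves the theorem with $c=\delta/(\alpha L^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
Let the atoms be $\beta_1,\dots,\beta_k$, with masses $\mu_1,\dots,\mu_k>0$.

\textbf{Part (i), first step.} We write
\begin{equation}\label{eq:rep}
\xi_U=\nabla\Phi+\sum_{l=1}^{k-1}\psi_l\nabla\phi_l ,
\end{equation}
where $\Phi$ is multilinear, each $\phi_l$ is linear in the strategy of one player, and $\psi_l$ is multilinear in the strategies of the others. Then $\psi_l\phi_l$ is multilinear too. Unused terms are set to zero.

For a general game, take $\Phi=U_n$ and fix $a_i^0\in\A_i$. With $Z_i=U_i-U_n$,
\[
\xi_U-\nabla\Phi=\sum_{i<n}\nabla_iZ_i=\sum_{i<n}\ \sum_{a\ne a_i^0}\big(Z_i(a,x_{-i})-Z_i(a_i^0,x_{-i})\big)\nabla x_i(a).
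\]
This has $\sum_{i<n}(|\A_i|-1)$ terms. For two players, there are vectors $f_1,f_2$ with
\[
U_1-U_2=\Pi_1(U_1-U_2)\Pi_2+f_1\mathbf 1^\top+\mathbf 1f_2^\top .
\]
A rank factorization of the first term gives $U_1(x)-U_2(x)=\sum_{l\le r(U)}\phi_l(x_1)\psi_l(x_2)+f_1^\top x_1+f_2^\top x_2$. So Eq.~\ref{eq:rep} holds with $r(U)$ terms and $\Phi=U_2+f_1^\top x_1$.

\textbf{Part (i), second step.} Fix $L\ge b/\epsilon$ so large that the intervals of radius $2K+1$ around $\alpha L,\beta_1L,\dots,\beta_kL$ are disjoint and lie in $(K,L-K)$. These serve as windows. Let $\chi_0,\chi_1$ be continuous piecewise linear functions supported in $(-\frac12,\frac12)$, with $\chi_0(t)=1$ and $\chi_1(t)=t$ for $|t|\le\frac14$. For a small $\lambda>0$ define the multilinear functions
\[
D_l=\lambda\psi_l,\quad N_l=\frac{\lambda}{\mu_l}(1+\lambda\psi_l)\phi_l\quad(l<k),\qquad
D_k=0,\quad N_k=\frac1{\mu_k}\Big(\lambda^2\Phi-\lambda\sum_{l<k}\phi_l\Big),
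\]
and put
\[
h^l(z)=\sum_{j=-K}^K\big(w_{D_l}(j)\,\chi_1(z-\beta_lL+j)-w_{N_l}(j)\,\chi_0(z-\beta_lL+j)\big).
\]
Also include $h^0$ with $\delta=\alpha L\lambda^2$. For small $\lambda$, all these functions are blocks.

At $z=\beta_lL+t-\tilde y$ with $|t|\le\frac14$, only the term $j=\tilde y$ of $h^l$ can be nonzero. By Eq.~\ref{eq:F} and Lemma~\ref{lem:code}(i),
\[
F_x(\beta_lL+t)=\beta_l+\frac{(1+D_l(x))\,t-N_l(x)}L\qquad(|t|\le\tfrac14).
\]
For small $\lambda$, the point $t_l:=N_l/(1+D_l)$ lies in $(-\frac14,\frac14)$ for all $x$. Hence $q_{\beta_l}=\beta_lL+t_l$, and the chain is regular. At this quantile,
\[
-L\,\nabla F_x=\nabla N_l-t_l\nabla D_l=(1+D_l)\nabla t_l .
\]
Summing over the atoms and using Eq.~\ref{eq:rep},
\[
L\,G_\mu=\sum_{l<k}\lambda(1+\lambda\psi_l)\nabla\phi_l+\lambda^2\nabla\Phi-\lambda\sum_{l<k}\nabla\phi_l=\lambda^2\xi_U .
\]
Divide all rewards by $L$. Since $\delta/(\alpha L^2)=\lambda^2/L$, Lemma~\ref{lem:cvar} gives the conclusions with $c=\lambda^2/L$.

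\textbf{Part (ii).} Use orthonormal coordinates along $\X$. For a vector field $Y$, let $\Omega(Y)$ be its Jacobian at $x^*$ minus the transpose of that Jacobian. By regularity and the implicit function theorem, each $q_{\beta_l}$ is $C^2$ near $x^*$. By Eq.~\ref{eq:density}, $G_\mu=\sum_lm_l\nabla q_{\beta_l}$, where $m_l(x):=\mu_lf_x(q_{\beta_l}(x))$ is positive and $C^1$. Hessians are symmetric, so
\[
\Omega(G_\mu)=M-M^\top,\qquad M:=\sum_l\nabla q_{\beta_l}(x^*)\,\nabla m_l(x^*)^\top .
\]
Since $\xi_U(x^*)=0$, we have $G_\mu(x^*)=0$. Thus the $k$ vectors $\nabla q_{\beta_l}(x^*)$ are linearly dependent. It follows that $\operatorname{rank}M\le k-1$ and $\operatorname{rank}\Omega(G_\mu)\le2(k-1)$. Using $\xi_U(x^*)=0$ again,
\[
\Omega(G_\mu)=c(x^*)\,\Omega(\xi_U)=c(x^*)\begin{pmatrix}0&R\\-R^\top&0\end{pmatrix},
\]
where $R$ represents $\Pi_1(U_1-U_2)\Pi_2$ in these coordinates. This matrix has rank $2r(U)$. Hence $r(U)\le k-1$.\qed

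\subsection{Proof of Proposition~\ref{prop:repair}}\label{app:repair}
Suppose $w=p\,\varphi$. The map $\beta\mapsto q_\beta$ is bi-Lipschitz, and the substitution $z=q_\beta$ gives
\[
G^w(x)=-\frac1\alpha\int_{z_-}^{q_\alpha(x)}\varphi(F_x(z),z)\,\nabla F_x(z)\,dz .
\]
By Fubini's theorem, the stated objective differs by a constant from
\[
\frac1\alpha\int_{z_-}^{z_+}\int_{\min(F_x(z),\alpha)}^\alpha\varphi(\beta,z)\,d\beta\,dz .
\]
The inner integral is Lipschitz in $x$, uniformly in $z$, and is differentiable in $x$ unless $z=q_\alpha(x)$. Differentiating under the outer integral gives $G^w$.

Conversely, suppose that $G^w$ is always a gradient, and put $Q(\beta,z,p):=w(\beta,z,p)/p$. Fix $\beta_0\in(0,\alpha)$, $z_0\in\mathbb R$ and $p_0>0$. Let $F_0$ be the uniform distribution function with quantiles $z_0+p_0(\beta-\beta_0)$. For smooth functions $k_1,k_2$ with compact support in $(0,\alpha)$, define
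\[
F_\theta:=F_0-\frac{\theta_1k_1(F_0)+\theta_2k_2(F_0)}{p_0}.
\]
Let $\theta$ range over a small triangle around $0$. The laws $F_\theta$ are then the return laws of a one-step MDP in $\mathcal M$, whose three actions are the vertices. Its quantile function is smooth in $(\beta,\theta)$, and $\partial_{\theta_j}q_\beta=k_j(\beta)$ at $\theta=0$. In the coordinates $\theta$, the field has components
\[
G^w_j=\frac1\alpha\int_0^\alpha Q(\beta,q_\beta,q'_\beta)\,\partial_{\theta_j}q_\beta\,d\beta .
\]
In the curl, the terms with $\partial_zQ$ and those with second derivatives in $\theta$ cancel. At $\theta=0$ this leaves
\[
0=\partial_{\theta_1}G^w_2-\partial_{\theta_2}G^w_1=\frac1\alpha\int_0^\alpha\partial_pQ(\beta,q_\beta,p_0)\,(k_1'k_2-k_2'k_1)\,d\beta .
\]
Take $k_1(\beta)=\beta k_2(\beta)$, so that the last factor is $k_2^2$. Concentrating $k_2$ at $\beta_0$ gives $\partial_pQ(\beta_0,z_0,p_0)=0$. Hence $Q$ does not depend on $p$.\qed

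\subsection{Proof of Proposition~\ref{prop:diverge}}\label{app:diverge}
Apply Eq.~\ref{eq:boost} with $J=p_1+p_2$ and $W_1=-W_2=\frac12(2p_1-1)(2p_2-1)$. Here $r(W)=1$, so two atoms suffice. In the coordinates $\theta$, CVaR-PG has mean $c\,(p_1(1-p_1),\,p_2(1-p_2))$, and the boosted update has mean
\[
\bar d(\theta)=c\,\big(p_1(1-p_1)(2p_2-1),\ -p_2(1-p_2)(2p_1-1)\big).
\]
Both estimators are uniformly bounded. Write $\E_j$ and $\Prb_j$ for conditioning on $\theta^0,\dots,\theta^j$.

\textbf{First step: the possible limits.} The martingale $\sum_j\eta_j(\hat d^j-\E_j\hat d^j)$ is bounded in $L^2$, so it converges almost surely. Work on this event. Suppose that coordinate $i$ has drift $p_i(1-p_i)b_j$ at step $j$, with $\liminf b_j>0$. Then $\theta_i^j$ is a convergent sequence plus an eventually increasing one. A finite limit would keep the drift away from zero, which contradicts $\sum\eta_j=\infty$. So $p_i\to1$. Likewise, $\limsup b_j<0$ forces $p_i\to0$.

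This proves the claim for CVaR-PG. Now suppose that the boosted iterates converge to $(p_1^*,p_2^*)$. If $p_2^*>\frac12$, then $p_1^*=1$ and hence $p_2^*=0$, a contradiction. The case $p_2^*<\frac12$ is symmetric, so $p_2^*=\frac12$. If $p_1^*\ne\frac12$, then $p_2^*\in\{0,1\}$, again a contradiction. It remains to exclude $\theta^j\to0$.

\textbf{Second step: the variance.} Consider one episode, and condition on $\alpha_0$, the two actions and the two decision rewards. The second coordinate of the estimator is the score of the second decision multiplied by
\[
-\frac{1-\omega}\alpha(q_\alpha-\tilde g_0)^++\omega\bar A_1 .
\]
Both terms are nondecreasing functions of the noise, so their covariance is nonnegative. The first term has positive conditional variance, because $q_\alpha$ minus the decision rewards lies in $(0,1)$. That variance takes finitely many values, none depending on $\theta$. The score is at least $\min(p_2,1-p_2)$ in absolute value. Hence $\E_j\|\hat d^j\|^2$ is bounded away from zero when $\theta^j$ lies in a compact set.

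\textbf{Third step: the center.} We use a second moment argument in the spirit of \citet{pemantle1990}. Let
\[
V(\theta):=\cosh\theta_1+\cosh\theta_2-2 .
\]
Since $p_i(1-p_i)\sinh\theta_i=(2p_i-1)/2$, we have $\langle\nabla_\theta V,\bar d\rangle=0$. Also $\nabla_\theta^2V\succeq I$, and $\|\nabla_\theta V\|^2\le3V$ when $V\le1$. Write $V_j=V(\theta^j)$ and $\Delta_j=V_{j+1}-V_j$. By Taylor's theorem and the second step, there are constants $c_1,c_2>0$ such that, on $\{V_j\le1\}$,
\[
c_1\eta_j^2\le\E_j\Delta_j\le c_2\eta_j^2,\qquad\Delta_j^2\le c_2\eta_j^2(V_j+\eta_j^2).
\]
Fix $m$ and suppose $V_m\le1$. Let $\tau$ be the first $j\ge m$ with $V_j>1$, and let $s=\sum_{j\ge m}\eta_j^2$. The process $V_{j\wedge\tau}$, $j\ge m$, is a bounded submartingale, with a limit $Y\ge0$. We have $\E_mV_{j\wedge\tau}\le V_m+c_2s$. Summing the increments of $V$ and of $V^2$ gives
\begin{align*}
\E_mY&\ge V_m+c_1s\,\Prb_m[\tau=\infty],\\
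\E_mY^2&\le V_m^2+3c_2s(V_m+c_2s)+c_2s^2\le c_3(V_m+s)^2,
\end{align*}
with $c_3$ independent of $m$. Let $\Lambda_m$ be the event that $V_j\le1$ for all $j\ge m$ and $V_j\to0$. On $\Lambda_m$ we have $\tau=\infty$ and $Y=0$. If $\Prb_m[\Lambda_m]\ge\frac12$, the Cauchy--Schwarz inequality gives
\[
\Prb_m[Y>0]\ge\frac{(\E_mY)^2}{\E_mY^2}\ge\frac{\min(1,c_1/2)^2}{c_3}.
\]
So in all cases $\Prb_m[\Lambda_m]\le1-c_4$, with $c_4>0$ independent of $m$. For $m\ge m_0$ we have $\Lambda_{m_0}\subseteq\Lambda_m$, and hence $\Prb_m[\Lambda_{m_0}]\le1-c_4$. By L\'evy's zero--one law, $\Prb[\Lambda_{m_0}]=0$. The event $\{\theta^j\to0\}$ is the union of the $\Lambda_{m_0}$, so it is null.\qed

\subsection{Proof of Proposition~\ref{prop:ppad}}\label{app:ppad}
We use the following theorem of \citet{chen2009}. Given an $m\times m$ bimatrix game with rational payoffs in $[0,1]$, it is PPAD-hard to find a mixed profile at which neither player can gain more than $1/m$ by deviating.

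Given such a game $U$, run the construction of Theorem~\ref{thm:uniform} with $n=2$, $J=0$, $\delta=1$ and $\epsilon=\frac12$. The greedy labels can be computed in polynomial time, and $K=O(m^6)$. We have $|\rho_1(d)|=O(K^2)$ for $|d|\le2K$. So Eq.~\ref{eq:count} gives $O(K^3)$ blocks, and we can take $L=O(K^4)$. In each block take $e=\frac12$, and use the same $e'$ for all blocks with the same distance between tents. All numbers are then rationals of polynomial length, and the chain is written down in polynomial time.

Here $B=\omega c\,\xi_U$ with $c=1/(\alpha L^2)$. Put $\nu=\omega c/m$, so that $1/\nu$ is polynomial in $m$. At a $\nu$-rest point, the two players' gains from best responding sum to at most $1/m$.\qed

\end{document}
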